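\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Price of No Regret at All R\'enyi Orders in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning, the server can improve privacy by choosing receive scaling factors that admit more noise, subject to a long-term noise budget. The AdaScale algorithm attains diminishing dynamic regret at one R\'enyi order, but its time-averaged budget violation grows with the horizon. We determine how much violation is necessary, for devices with a common batch size and sampling rate $q$ and for arbitrary bounded channel sequences. Let $H$ be the range of the channel-induced noise floor divided by the per-round budget. Offline, one schedule is optimal at all integer orders. Online, the orders conflict. Letting first the horizon and then $H$ grow, we show that vanishing regret at a fixed finite set of orders costs asymptotically $2\ln H$ times the budget. At all integer orders, the factor is $\sqrt{2H}$ if $q^4H\to0$, and $2\kappa(q)\ln H$ if $q$ is fixed. Here $\kappa(q)$ is given explicitly by the magnetization of a Curie--Weiss model, and $\kappa(q)\sim q^{-2}$ as $q\to0$. The lower bounds cover randomized policies, and they are attained by a deterministic algorithm whose regret is never positive. The square-root law also governs the single $(\varepsilon,\delta)$ value reported by the R\'enyi accountant, when the dataset grows at a fixed batch size and number of epochs and $\delta$ is inversely proportional to its size.
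\end{abstract}

\section{Introduction}

In Federated Learning (FL) with over-the-air (OTA) aggregation, receiver noise masks the gradients of the devices and so provides differential privacy (DP) \cite{liu}. The server sets the effective noise power through its receive scaling factor. The transmit power limit places a floor under this noise, and the floor is high when the channel is weak. Noise above the floor improves privacy but slows training, so it has to be rationed over the rounds before the future channels are known.

Moradi Kalarde \emph{et al.} \cite{adascale} model this task as minimizing the R\'enyi DP (RDP) leakage of a given order $\alpha$ under a long-term budget on the extra noise. Over $T$ rounds with bounded channels and for $1<\beta<2$, their algorithm AdaScale has time-averaged dynamic regret $\mathcal{O}(T^{(1-\beta)/2})$ and time-averaged constraint violation $\mathcal{O}(T^{(\beta-1)/2})$.

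This leaves two questions. The first is how small the violation can be when the regret vanishes. The second concerns the order. An RDP accountant chooses $\alpha$ after training, according to the realized noise levels and the target $\delta$, so a guarantee at one order fixed in advance need not control the reported privacy. The experiments in \cite{adascale} suggest that the design order hardly matters, and indeed the offline optimum does not depend on it. One might therefore expect that an online policy can serve all orders at the cost of one.

We answer the first question and show that this expectation fails in the worst case. We assume that the devices share a batch size and a sampling rate $q$, that orders are integers, and that the channel sequence is arbitrary within known bounds. The \emph{load} of a policy is the multiple of the budget that it spends in the worst case as $T\to\infty$. The \emph{spread} $H$ is the range of the noise floor divided by the per-round budget. We prove the following.

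\begin{itemize}
\item A deterministic algorithm, ResFill, has nonpositive regret at all orders for every $T$, with load at most $\sqrt{2H+1}$. The violation thus need not grow with $T$.

\item We find the least load that permits vanishing regret, even for randomized policies, as $H\to\infty$. For a fixed finite set of orders it is $(2+o(1))\ln H$. For all orders it is
\begin{align*}
\Theta\big(q^{-2}\ln(1+q^2\sqrt H)\big),\quad\text{uniformly in } q\in(0,1].
\end{align*}

\item For all orders, we obtain the exact leading term in three regimes. It is $\sqrt{2H}$ if $q^4H\to0$. It is $2q^{-2}\ln(q^4H)$ if $q\to0$ and $q^4H\to\infty$. It is $2\kappa(q)\ln H$ if $q$ is fixed, with $\kappa$ defined in \eqref{eq:kappa}. The factor $\kappa(q)$ equals one only when there is no subsampling.

\item Suppose that $q$ and $\delta$ are both of order $1/T$, as in training for a fixed number of epochs. Then, for every $H$, the least load needed to match the offline optimum in the accountant's $\varepsilon$ at this one $\delta$, up to $o(1)$, lies between $\sqrt{2H}-1$ and $\sqrt{2H+1}$.
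\end{itemize}

The gap between one order and all orders has a simple cause. For small $q$, the marginal value of noise at a large order drops by a factor of about $q^2$ at one critical noise level. Noise added above this level does almost nothing to compensate for a shortfall below it. The critical level increases with the order, so a policy that serves all orders faces such a drop at every level.

\section{Related Work}

Adaptive power control for private wireless FL goes back to \cite{liu}. The closest work is \cite{adascale}, whose problem and offline benchmark we adopt. It proves upper bounds at a single order and gives no converse. For general adversarial constraints, vanishing regret and vanishing violation are known to be incompatible \cite{mannor}, but this does not quantify the violation in the present problem.

At a single order, the problem is close to one-way trading \cite{elyaniv} and its concave extensions \cite{lin,sun}. There the optimal competitive ratio is one plus the logarithm of the ratio between the extreme marginal values. Online water-filling for throughput is studied in \cite{buchbinder}. Our value $2\ln H$ is the counterpart of these results and serves as a baseline. The threshold component of ResFill and its primal-dual analysis are adapted from \cite{sun}. Its other component tracks the offline optimum of the observed prefix, an idea used in \cite{lin} and in peak shaving \cite{barnoy,mo}. Stopping a monotone input at an adversarial time is also standard in this literature. A square-root competitive ratio arises in \cite{bibbens} for a different problem, procurement with a peak charge. Each of these works has a single objective.

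Simultaneous guarantees for many objectives have been obtained through majorization \cite{goel}. Banerjee \emph{et al.} \cite{banerjee} show that, when arriving resources are divided among fixed agents, one policy is minimax optimal for a large class of objectives at once. We divide a fixed budget among arriving rounds, and find that serving all objectives can cost far more than serving any fixed one.

The sharp change in the RDP curve of the sampled Gaussian mechanism has been observed before \cite{wang,sander}, and the variational formula that we use to describe it is the classical one for the Curie--Weiss model \cite{ellis}. To our knowledge, its effect on online noise allocation has not been studied.

\section{Preliminaries}

We write $s_+=\max\{s,0\}$, and $f\sim g$ if $f/g\to1$. An \emph{order} is an integer $\alpha\ge2$.

\subsection{RDP of the Sampled Gaussian Mechanism}

With Poisson sampling at rate $q\in(0,1]$ and squared noise multiplier $z$, the RDP leakage at order $\alpha$ is \cite{mtz}
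\begin{align}\label{eq:leak}
\ell_\alpha(z)=\frac1{\alpha-1}\ln\sum_{k=0}^\alpha\binom\alpha k(1-q)^{\alpha-k}q^k\exp\Big(\frac{k(k-1)}{2z}\Big).
\end{align}
Leakages add over rounds \cite{mironov}. With the conversion of \cite{balle}, which is the one stated in \cite{adascale}, the accountant reports for a schedule $\mathbf z=(z_1,\dots,z_T)$ the value
\begin{align}\label{eq:acct}
\varepsilon(\mathbf z)=\inf_{\alpha}\Big\{\sum_{t=1}^T\ell_\alpha(z_t)+\omega_\alpha\Big\},\qquad
\omega_\alpha\triangleq\ln\frac{\alpha-1}{\alpha}-\frac{\ln(\alpha\delta)}{\alpha-1}.
\end{align}

Let $J$ take the value $k$ with probability proportional to the $k$-th summand in \eqref{eq:leak}. The marginal value of noise is
\begin{align}\label{eq:price}
p_\alpha(z)\triangleq-\ell_\alpha'(z)=\frac{\alpha\,m_\alpha(z)}{2z^2},\qquad
m_\alpha(z)\triangleq\frac{\E[J(J-1)]}{\alpha(\alpha-1)}.
\end{align}
The derivative of $m_\alpha$ with respect to $1/z$ is a positive multiple of a variance. Hence $m_\alpha$ is nonincreasing in $z$, and $\ell_\alpha$ is convex and decreasing. At $z=\infty$ the variable $J$ is binomial, and comparison with this case gives
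\begin{align}\label{eq:mbounds}
q^2\le m_\alpha(z)\le\min\big\{1,\;q^2e^{\alpha^2/(2z)}\big\}.
\end{align}

\subsection{The Curie--Weiss Constant}

The variable $J$ counts the occupied sites in a Curie--Weiss model on $\alpha$ sites with pair interaction $1/z$. Its large-$\alpha$ behavior is described by the following quantities.

\begin{definition}[Curie--Weiss constant]
Let $D(u\|q)$ be the binary relative entropy, and let
\begin{align}\label{eq:free}
\Phi(b)\triangleq\max_{0\le u\le1}\Big\{\frac{bu^2}{2}-D(u\|q)\Big\}.
\end{align}
Let $u(b)$ be the largest maximizer. Define
\begin{align}\label{eq:kappa}
\kappa(q)\triangleq\sup_{b>0}\frac{u(b)^2}{\int_0^12s\,u(sb)^2\,ds}.
\end{align}
\end{definition}

The right derivative of the convex function $\Phi$ is $u(b)^2/2$, so $u$ is nondecreasing and right-continuous. It is continuous at $0$ with $u(0)=q$, and it tends to $u(\infty)\triangleq1$. Therefore $\kappa(1)=1$, and $1<\kappa(q)\le q^{-2}$ for $q<1$.

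\section{System Model and Problem Formulation}

\subsection{Receive Scaling as Noise Allocation}

We use the system of \cite{adascale} with $M$ devices, model dimension $d$, gradient norm bound $G$, receiver noise power $\sigma_n^2$ and power limit $P_{\max}$. As in the experiments there, all devices have the same expected batch size $B$ and sampling rate $q$.

In round $t$, the server observes the weakest normalized channel gain $h_t$ (denoted $h_{\min,t}$ in \cite{adascale}). It then picks a receive scaling factor $0<\eta_t\le\bar\eta_t\triangleq P_{\max}dM^2h_t^2/G^2$. The surrogate convergence constraint of \cite{adascale} is
\begin{align}\label{eq:orig}
\frac1T\sum_{t=1}^Td\sigma_n^2\Big(\frac1{\eta_t}-\frac1{\bar\eta_t}\Big)\le\nu,
\end{align}
where $\nu>0$. Put $\chi=M^2B^2/(2dG^2)$. The squared noise multiplier is $z_t=\chi d\sigma_n^2/\eta_t$, and its least admissible value is the \emph{floor} $a_t=\chi d\sigma_n^2/\bar\eta_t$. With $\mu=\chi\nu$, the problem of \cite{adascale} becomes
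\begin{align}\label{eq:prob}
\min_{\mathbf z}\ \frac1T\sum_{t=1}^T\ell_\alpha(z_t)\qquad
\text{s.t.}\quad\sum_{t=1}^T(z_t-a_t)\le\mu T,\quad z_t\ge a_t,\ \forall t.
\end{align}
As in \cite[Corollary 2]{adascale}, the channel gain is bounded above and below. Equivalently, $a_t\in[a_0,A]$ for some $0<a_0<A$. We set
\begin{align}
H\triangleq\frac{A-a_0}{\mu},\qquad \bar A\triangleq A+\mu .
\end{align}

\subsection{Offline Optimum}

Define the \emph{water level} $w_t$ of the first $t$ rounds by
\begin{align}\label{eq:level}
\sum_{s=1}^t(w_t-a_s)_+=\mu T.
\end{align}
Then $w_1\ge\dots\ge w_T$ and $w_T\le\bar A$. The following is standard water-filling.

\begin{lemma}[Offline optimum]\label{lem:offline}
The schedule $z_t^\star=\max\{a_t,w_T\}$ solves \eqref{eq:prob} for every order $\alpha$.
\end{lemma}
\begin{proof}
It uses the whole budget, and by convexity $z^\star_t$ minimizes $\ell_\alpha(z)+p_\alpha(w_T)(z-a_t)$ over $z\ge a_t$.
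\end{proof}

\subsection{Problem Formulation}

A \emph{policy} knows $T,q,\mu,a_0$ and $A$. It chooses $z_t\ge a_t$ from $a_1,\dots,a_t$ and its own randomness. The sequence $\mathbf a\in[a_0,A]^T$ is fixed in advance. The dynamic regret per device and the load are
\begin{align}
R_\alpha\triangleq\frac1T\sum_{t=1}^T\big(\ell_\alpha(z_t)-\ell_\alpha(z_t^\star)\big),\qquad
c\triangleq\limsup_{T\to\infty}\ \sup_{\mathbf a}\ \frac{\E\sum_t(z_t-a_t)}{\mu T}.
\end{align}
A load of $c$ corresponds to a worst-case violation of $(c-1)\nu$ in \eqref{eq:orig}.

\begin{definition}[Price of no regret]
A policy has \emph{no regret} on a nonempty set $\cA$ of orders if $\limsup_{T\to\infty}\sup_{\mathbf a}\E R_\alpha\le0$ for each $\alpha\in\cA$. The infimum of the loads of such policies is denoted by $c^\star_\cA$. The subscript ``$\all$'' stands for $\cA=\{2,3,\dots\}$.
\end{definition}

No rate of convergence and no uniformity in $\alpha$ is required. Our lower bounds therefore apply however slowly the regret diminishes.

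\section{Receive Scaling Design for All Orders}

\subsection{Proposed Algorithm}

Since $w_t\ge w_T$, filling round $t$ up to $w_t$ is safe at every order. This is expensive when the floors are high. We therefore do it only up to a cutoff $x_0\in[a_0+\mu,\bar A]$. Above the cutoff we spend from a reserve, using a threshold that falls as the reserve is consumed. For a parameter $K>0$, the reserve and the threshold are
\begin{align}
\bar S\triangleq K\mu T\Big(\frac12+\ln\frac{\bar A}{x_0}\Big),\qquad
\theta(s)\triangleq\bar A\min\Big\{1,\exp\Big(\frac12-\frac{s}{K\mu T}\Big)\Big\},
\end{align}
so that $\theta(\bar S)=x_0$. We also allow $K=0$, in which case there is no reserve and $r_t=0$ below. The resulting method, Reserve and Fill (ResFill), is given in Algorithm~\ref{alg}.

\begin{algorithm}[!t]
\caption{ResFill at round $t$, with parameters $(K,x_0)$ and $S_0=0$}
\label{alg}
\begin{algorithmic}[1]
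\STATE Observe $a_t$ and compute $w_t$ from \eqref{eq:level}.
\STATE Let $r_t$ be the largest $r\in[0,\bar S-S_{t-1}]$ with $r\le(\theta(S_{t-1}+r)-a_t)_+$. Set $S_t=S_{t-1}+r_t$.
\STATE Set $z_t=\max\{a_t+r_t,\ \min\{w_t,x_0\}\}$ and $\eta_t=\chi d\sigma_n^2/z_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}

The level $w_t$ never rises. Keeping the floors below it in a heap gives amortized time $\mathcal O(\log T)$ per round for Step 1. Step 2 is a monotone scalar search. The leakage function is never evaluated during the run.

\section{Theoretical Performance Analysis}

The upper and lower bounds each depend on the leakage functions through one quantity:
\begin{align}
K_\cA(x_0)&\triangleq\sup_{\alpha\in\cA,\ x\ge x_0}\frac{p_\alpha(x)}{\int_x^\infty p_\alpha(y)\,dy/y}
=\sup_{\alpha\in\cA,\ x\ge x_0}\frac{m_\alpha(x)}{\int_0^1s\,m_\alpha(x/s)\,ds},\label{eq:K}\\
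\Gamma_\cA(x_0)&\triangleq\inf_{\alpha(\cdot)}\ \sup_{x\ge x_0}\psi(x),\qquad
\psi(x)\triangleq\int_{x_0}^x\frac{p_{\alpha(w)}(x)}{p_{\alpha(w)}(w)}\frac{dw}w
=\int_{x_0}^x\frac{w}{x^2}\,\frac{m_{\alpha(w)}(x)}{m_{\alpha(w)}(w)}\,dw.\label{eq:Gamma}
\end{align}
The infimum is over step functions $\alpha(\cdot)$ from $[x_0,\infty)$ to $\cA$ with finitely many steps on each bounded interval. Such a function specifies the order at which a policy is tested when the water level is $w$.

\subsection{Regret and Violation of ResFill}

\begin{lemma}[Cost of filling]\label{lem:fill}
For $x_0\ge a_0+\mu$, the amounts $f_t=(\min\{w_t,x_0\}-a_t)_+$ satisfy
$\sum_tf_t\le\mu T\sqrt{2(x_0-a_0)/\mu-1}$.
\end{lemma}
\begin{proof}
The rounds with $w_t\ge x$ form a prefix. By \eqref{eq:level}, the sum of $(x-a_t)_+$ over this prefix is at most $\mu T$. It is also at most $T(x-a_0)$ for $x\ge a_0$. Thus
\begin{align*}
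\frac12\sum_tf_t^2=\int_{a_0}^{x_0}\sum_{t:\,w_t\ge x}(x-a_t)_+\,dx
\le T\int_{a_0}^{x_0}\min\{\mu,x-a_0\}\,dx=T\Big(\mu(x_0-a_0)-\frac{\mu^2}2\Big).
\end{align*}
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[Guarantee of ResFill]\label{thm:upper}
Let $x_0\in[a_0+\mu,\bar A]$, and suppose that $K\ge K_\cA(x_0)$ or $(K,x_0)=(0,\bar A)$. For every $T$ and every $\mathbf a\in[a_0,A]^T$, ResFill has $R_\alpha\le0$ for all $\alpha\in\cA$, and
\begin{align}\label{eq:upper}
\frac{\sum_t(z_t-a_t)}{\mu T}\le K\Big(\frac12+\ln\frac{\bar A}{x_0}\Big)+\sqrt{\frac{2(x_0-a_0)}\mu-1}.
\end{align}
In particular, $c^\star_\all\le\sqrt{2H+1}$.
\end{theorem}
\begin{proof}
The bound \eqref{eq:upper} follows from $z_t-a_t\le r_t+f_t$, $\sum_tr_t\le\bar S$ and Lemma~\ref{lem:fill}.

If $w_T\le x_0$, then $z_t\ge z_t^\star$ for all $t$, so the regret is nonpositive at every order. This covers the choice $(0,\bar A)$.

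Now let $w_T>x_0$, so that $z_t=\max\{a_t+r_t,x_0\}$, and put $\theta_t=\theta(S_t)\ge x_0$. In Step 2, either $r_t=(\theta_t-a_t)_+$, or else $\theta_t=x_0$ and $r_t\le(x_0-a_t)_+$. In both cases $z_t=\max\{a_t,\theta_t\}$. If $\theta_T=\bar A$, then again $z_t\ge z_t^\star$ for all $t$. Assume therefore that $\theta_T<\bar A$.

Fix $\alpha\in\cA$ and write $p=p_\alpha$. The point $z_t$ minimizes $\ell_\alpha(z)+p(\theta_t)(z-a_t)$ over $z\ge a_t$. Comparing it with $z_t^\star$ gives
\begin{align*}
TR_\alpha\le\sum_tp(\theta_t)(z_t^\star-a_t)-\sum_tp(\theta_t)(z_t-a_t)
\overset{(a)}{\le}\mu Tp(\theta_T)-\int_0^{S_T}p(\theta(s))\,ds,
\end{align*}
where (a) holds because $z_t-a_t\ge r_t$ and $p(\theta(s))$ is nondecreasing in $s$. Moreover,
\begin{align*}
\int_0^{S_T}p(\theta(s))\,ds=K\mu T\Big(\frac{p(\bar A)}2+\int_{\theta_T}^{\bar A}p(x)\frac{dx}x\Big)
\overset{(b)}{\ge}K\mu T\int_{\theta_T}^\infty p(x)\frac{dx}x\overset{(c)}{\ge}\mu Tp(\theta_T),
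\end{align*}
where (b) holds because $x^2p(x)$ is nonincreasing, and (c) holds by \eqref{eq:K}. Hence $R_\alpha\le0$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Policies}

Replacing $z_t$ by $\E z_t$ gives a deterministic policy with the same load. By Jensen's inequality, its regret is no larger at any order. It thus suffices to treat deterministic policies in this subsection.

For a run on a sequence $\mathbf a$, define the \emph{deficit} at level $w$ by
\begin{align}
U(w)\triangleq\sum_{t:\,w_t\ge w}(w-z_t)_+ .
\end{align}
It measures how far the policy stayed below $w$ during the rounds in which the offline level could still have been $w$.

\begin{lemma}[Deficit bound]\label{lem:deficit}
Let a deterministic policy have no regret on $\cA$ and finite load $c$. Let $a_0\le x_0<x_1\le A$. As $T\to\infty$, uniformly in $\mathbf a$,
\begin{align}\label{eq:deficit}
\frac1{\mu T}\int_{x_0}^{x_1}U(w)\frac{dw}w\le c\,\Gamma_\cA(x_0)\Big(1+\frac{x_1^2}{A^2}\Big)+o(1).
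\end{align}
\end{lemma}
\begin{proof}
Let $N(x)$ be the number of rounds with $a_t\le x<z_t$ in the run on $\mathbf a$. Then $\int N(x)\,dx\le c\mu T+o(T)$.

Fix a step function $\alpha(\cdot)$ and a level $w\in[x_0,x_1]$. Put $\alpha=\alpha(w)$, and let $j$ be the number of rounds with $w_t\ge w$. Consider the input $(a_1,\dots,a_j,A,\dots,A)$. On this input, the schedule that equals $\max\{a_t,w\}$ for $t\le j$ and $A$ afterwards is feasible. The policy repeats $z_1,\dots,z_j$. In the remaining rounds, each unit of extra noise lowers its leakage by at most $p_\alpha(A)$. The no-regret property therefore gives
\begin{align*}
\sum_{t\le j}\big(\ell_\alpha(z_t)-\ell_\alpha(\max\{a_t,w\})\big)\le c\mu Tp_\alpha(A)+o(T).
\end{align*}
A summand with $z_t<w$ is at least $p_\alpha(w)(w-z_t)$. Any other summand equals $-\int_{\max\{a_t,w\}}^{z_t}p_\alpha(x)\,dx$. Hence
\begin{align}\label{eq:onelevel}
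p_\alpha(w)U(w)\le\int_w^\infty N(x)p_\alpha(x)\,dx+c\mu Tp_\alpha(A)+o(T).
\end{align}
The error is uniform in $w$, because only finitely many orders occur.

Divide \eqref{eq:onelevel} by $w\,p_{\alpha(w)}(w)$ and integrate over $[x_0,x_1]$. After exchanging the integrals, the first term on the right contributes at most $\int_{x_0}^\infty N(x)\psi(x)\,dx\le(c\mu T+o(T))\sup\psi$. Since $p_\alpha(A)\le(x_1/A)^2p_\alpha(x_1)$, the second contributes at most $c\mu T(x_1/A)^2\psi(x_1)$. Taking the infimum over $\alpha(\cdot)$ proves \eqref{eq:deficit}.
\end{proof}

We apply the lemma to two inputs on which the channel improves steadily.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $a_0\le x_0<x_1\le A$. Put $c=c^\star_\cA$, $\Gamma=\Gamma_\cA(x_0)$ and $\lambda=\sqrt{2\mu/x_0}$. Then
\begin{align}
c&\ge\sqrt{2(A-x_0)/\mu}-1-2\sqrt{c\,\Gamma A/\mu},\label{eq:lin}\\
c&\ge\frac{\ln(x_1/x_0)-\lambda}{\Gamma(1+x_1^2/A^2)+\lambda}.\label{eq:harm}
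\end{align}
\end{theorem}
\begin{proof}
By continuity, it suffices to prove both inequalities when $c$ is the finite load of a deterministic policy with no regret on $\cA$.

\emph{Linear ramp.} Let $a_t=A-gt$ with $g=(A-x_0)/T$. Put $\Delta=\sqrt{2\mu(A-x_0)}$ and $v_t=\min\{w_t,A\}$. Since $\sum_{i\ge1}(\Delta-ig)_+\le\Delta^2/(2g)=\mu T$, we have $w_t\ge a_t+\Delta-g$. Consequently,
\begin{align}\label{eq:ramp}
\frac1T\sum_t(v_t-a_t)\ge\int_0^1\min\{\Delta,(A-x_0)s\}\,ds-o(1)\ge\Delta-\mu-o(1).
\end{align}
All $z_t$ are at least $x_0$. Lemma~\ref{lem:deficit} on the interval $[x_0,A]$ therefore gives
\begin{align*}
\frac1T\sum_t(v_t-z_t)_+^2=\frac2T\int_{x_0}^AU(w)\,dw\le4A\mu c\,\Gamma+o(1).
\end{align*}
By the Cauchy--Schwarz inequality, $\frac1T\sum_t(v_t-z_t)\le2\sqrt{A\mu c\,\Gamma}+o(1)$. Subtracting this from \eqref{eq:ramp} and dividing by $\mu$ proves \eqref{eq:lin}.

\emph{Harmonic ramp.} We may assume $e^\lambda x_0<x_1$, since otherwise \eqref{eq:harm} is trivial. Let $a_t=\min\{A,x_0T/t\}$. If $a_t<A$, then
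\begin{align*}
\sum_{s\le t}(e^\lambda a_t-a_s)_+\ge\int_{te^{-\lambda}}^t\Big(e^\lambda a_t-\frac{x_0T}s\Big)ds=x_0T(e^\lambda-1-\lambda)\ge\mu T,
\end{align*}
so $w_t\le e^\lambda a_t$. In particular, $w_T\le e^\lambda x_0$.

Take $w\in(e^\lambda x_0,x_1]$. The rounds with $w_t\ge w$ form a proper prefix. Adding the next round would raise the sum of $(w-a_t)_+$ above $\mu T$, so the sum over the prefix is at least $\mu T-A$. Thus
\begin{align*}
U(w)\ge\mu T-A-\sum_t(z_t-a_t)\,\mathbf 1\{a_t<w\le w_t\}.
\end{align*}
Integrate against $dw/w$ over $(e^\lambda x_0,x_1]$. Each indicator integrates to at most $\lambda$. The left side of \eqref{eq:deficit} is therefore at least $\ln(x_1/x_0)-\lambda-\lambda c-o(1)$, which proves \eqref{eq:harm}.
\end{proof}

\subsection{The Price of No Regret}

It remains to evaluate $K_\cA$ and $\Gamma_\cA$. From \eqref{eq:mbounds} and the monotonicity of $m_\alpha$,
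\begin{align}\label{eq:easy}
\Gamma_\cA(x_0)\le\frac12,\qquad K_\all(x_0)\le\frac2{q^2},\qquad
K_\cA(x_0)\le2\exp\Big(\frac{(\max\cA)^2}{2x_0}\Big)\ \text{ for finite }\cA.
\end{align}
The next two lemmas supply the remaining estimates.

\begin{lemma}[Fixed sampling rate]\label{lem:fixed}
For fixed $q\in(0,1]$ and $x_0\to\infty$, we have $K_\all(x_0)\le2\kappa(q)+o(1)$ and $\Gamma_\all(x_0)\le1/(2\kappa(q))+o(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{lemma}[Small sampling rate]\label{lem:small}
For each $\tau\in(0,1)$ there is $q_\tau>0$ such that $\Gamma_\all(x_0)\le e^{4\tau}(q^2/2+1/x_0)$ for all $q\le q_\tau$ and $x_0\ge24/\tau$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\begin{theorem}[Price of no regret]\label{thm:main}
Fix $\mu$ and $a_0$, and let $H\to\infty$. The rate $q$ may depend on $H$.
\begin{enumerate}
\item[(i)] For a fixed finite set $\cA$, $c^\star_\cA\sim2\ln H$, uniformly in $q$.
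\item[(ii)] If $q^4H\to0$, then $c^\star_\all\sim\sqrt{2H}$.
\item[(iii)] If $q\to0$ and $q^4H\to\infty$, then $c^\star_\all\sim2q^{-2}\ln(q^4H)$.
\item[(iv)] If $q$ is fixed, then $c^\star_\all\sim2\kappa(q)\ln H$. Moreover, $q^2\kappa(q)\to1$ as $q\to0$.
\item[(v)] Uniformly in $q\in(0,1]$, $c^\star_\all=\Theta\big(q^{-2}\ln(1+q^2\sqrt H)\big)$.
\end{enumerate}
ResFill attains each of these rates with nonpositive regret for every $T$.
\end{theorem}
\begin{proof}
Note that $A/\mu\sim H$ and $\bar A/\mu\sim H$.

\emph{Parts (i) and (iv).} Take $x_0=\mu\ln H$ and $x_1=A/\ln H$. Then $\lambda\to0$, $x_1/A\to0$ and $\ln(x_1/x_0)\sim\ln H$. Inequalities \eqref{eq:harm} and \eqref{eq:upper} give
\begin{align}\label{eq:sandwich}
\frac{(1-o(1))\ln H}{\Gamma_\cA(x_0)+o(1)}\le c^\star_\cA\le K_\cA(x_0)\ln H+o(\ln H).
\end{align}
Part (i) follows from \eqref{eq:easy}, and the first claim of (iv) follows from Lemma~\ref{lem:fixed}. For fixed $q\le q_\tau$, using Lemma~\ref{lem:small} in \eqref{eq:sandwich} then shows $\kappa(q)\ge e^{-4\tau}q^{-2}$. Together with $\kappa(q)\le q^{-2}$, this proves the second claim.

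\emph{Part (ii).} Theorem~\ref{thm:upper} gives $c^\star_\all\le\sqrt{2H+1}$. Take $x_0=A^{3/4}$. By Lemma~\ref{lem:small}, $\Gamma_\all(x_0)=\mathcal O(q^2+H^{-3/4})=o(H^{-1/2})$. The last term in \eqref{eq:lin} is thus $o(\sqrt H)$, and the lower bound follows.

\emph{Part (iii).} Put $\xi=q^4H$. With $K=2q^{-2}$ and $x_0=\mu q^{-4}$, the bound \eqref{eq:upper} is $2q^{-2}(\ln\xi+\mathcal O(1))$. For the converse, take $x_0=\mu q^{-4}\ln\xi$ and $x_1=A/\ln\xi$. Then $\lambda=o(q^2)$, $1/x_0=o(q^2)$ and $\ln(x_1/x_0)\sim\ln\xi$. Lemma~\ref{lem:small} gives $\Gamma_\all(x_0)\le(1+o(1))q^2/2$, and \eqref{eq:harm} gives the claim.

\emph{Part (v).} It suffices to show that every sequence of pairs $(q,H)$ with $H\to\infty$ has a subsequence along which the estimate holds. Beyond (ii) and (iii), two cases remain. If $q$ is bounded away from zero, then \eqref{eq:easy} and \eqref{eq:sandwich} give $c^\star_\all=\Theta(\ln H)$, as required. If $q^4H$ has a finite positive limit, we need $c^\star_\all=\Theta(\sqrt H)$. The upper bound is in Theorem~\ref{thm:upper}. With $x_0=A^{3/4}$ we have $\Gamma_\all(x_0)=\mathcal O(H^{-1/2})$, so $c^\star_\all=o(\sqrt H)$ along any subsequence would contradict \eqref{eq:lin}.
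\end{proof}

\subsection{A Single $(\varepsilon,\delta)$ Guarantee}

One might hope to avoid the square-root law by asking only for the number that the accountant reports. Consider local datasets of growing size $n$, with a fixed batch size, a fixed number of epochs and $\delta=\Theta(1/n)$. Then both $q$ and $\delta$ are $\Theta(1/T)$.

\begin{lemma}[Accountant at a fixed number of epochs]\label{lem:acct}
If $q,\delta=\Theta(1/T)$, then $\varepsilon(\mathbf z)=1/(2\min_tz_t)+o(1)$ as $T\to\infty$, uniformly over $\mathbf z\in[a_0,\infty)^T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:acct}.
\end{proof}

\begin{theorem}[Price of matching the reported $\varepsilon$]\label{thm:dp}
Fix $\mu,a_0,A$, and let $q,\delta=\Theta(1/T)$. Let $c^\star_{\mathrm{DP}}$ be the infimum of the loads of policies that satisfy
$\limsup_{T\to\infty}\sup_{\mathbf a}\big(\E\,\varepsilon(\mathbf z)-\varepsilon(\mathbf z^\star)\big)\le0$. Then
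\begin{align}
\sqrt{2H}-1\le c^\star_{\mathrm{DP}}\le\sqrt{2H+1}.
\end{align}
\end{theorem}
\begin{proof}
ResFill with $(K,x_0)=(0,\bar A)$ has $z_t\ge z_t^\star$ for all $t$, which gives the upper bound.

For the lower bound, take the linear ramp with $x_0=a_0$. Cut it after round $t$ and continue with floors equal to $A$. On this input, raising every round to at least $v_t=\min\{w_t,A\}$ is feasible, so every entry of $\mathbf z^\star$ is at least $v_t$. By Lemma~\ref{lem:acct}, $\E[1/z_t]\le1/v_t+o(1)$, uniformly in $t$. Jensen's inequality and $v_t\le A$ give $\E z_t\ge v_t-o(1)$. By causality, the same holds on the uncut ramp. Now \eqref{eq:ramp} shows that the load is at least $\sqrt{2H}-1$.
\end{proof}

\subsection{Discussion on Bounds}

In \cite[Corollary 1]{adascale}, the parameter ranges for diminishing regret and for diminishing violation are disjoint. Theorem~\ref{thm:main}(i) shows that no policy achieves both when $H$ is large. If the channel gain has no positive lower bound, no policy with vanishing regret even has bounded violation.

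\begin{remark}[Violation of AdaScale]
On bounded channels, the violation of AdaScale itself diverges, and not only its upper bound. Its virtual queue is at most the cumulative extra noise, so the optimality condition of its per-round problem gives $VM\chi^2p_\alpha(z_t)\le\sum_s(z_s-a_s)$ for every $t$. Here $V\propto T^\beta$ is its penalty weight. If $\beta>1$ and the right side were $\mathcal O(T)$ along a subsequence, then $\min_tz_t\to\infty$ along it, a contradiction.
\end{remark}

\begin{remark}[Size of $\kappa$]
Let $L=\ln((1-q)/q)>2$. At $b=2L$, the function maximized in \eqref{eq:free} is symmetric about $1/2$. Its maximizers are $u_-$ and $1-u_-$, where $u_-\in(0,1/2)$ solves $\ln((1-u)/u)=L(1-2u)$. Thus $u(b)$ jumps at $2L$, and $\kappa(q)\ge((1-u_-)/u_-)^2$. For the rate $q=0.01$ of the MNIST experiment in \cite{adascale}, we have $u_-<0.0111$ and $\kappa(q)>7900$. At this rate, the expression in Theorem~\ref{thm:main}(v) grows like $\sqrt H$ until $H$ is of order $q^{-4}=10^8$.
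\end{remark}

\section{Conclusion}

We have determined how far the constraint violation in online receive scaling can be reduced without incurring regret, for devices with a common batch size and sampling rate on arbitrary bounded channels. The violation need not grow with the horizon, but it must grow with the channel spread. Under subsampling, it must be larger for all R\'enyi orders than for any fixed finite set of them once the spread is large, although the offline optimum is the same.

When $q^4H$ tends to a positive constant, we have found the price only up to a constant factor. Our lower bounds concern the surrogate constraint \eqref{eq:orig} and the R\'enyi accountant under worst-case channels. They make no claim about the actual training loss, the exact privacy curve, or i.i.d.\ fading.

\appendices

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

For $I$ binomial with parameters $(\alpha,q)$ and for real $b$, put
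\begin{align*}
\Phi_\alpha(b)=\frac1\alpha\ln\E\exp\Big(\frac{b\,I(I-1)}{2(\alpha-1)}\Big).
\end{align*}
This function is convex, and $2\Phi_\alpha'(b)=m_\alpha((\alpha-1)/b)$ for $b>0$. The probability that $I=k$ lies between $e^{-\alpha D(k/\alpha\|q)}/(\alpha+1)$ and $e^{-\alpha D(k/\alpha\|q)}$. Hence $\Phi_\alpha\to\Phi$ pointwise as $\alpha\to\infty$.

We claim that if $x_n\to\infty$ and $\alpha_n/x_n\to b\in[0,\infty]$, then
\begin{align}\label{eq:limit}
\limsup_nm_{\alpha_n}(x_n)\le u(b)^2,\quad\text{and}\quad
m_{\alpha_n}(x_n)\to u(b)^2\ \text{ if $u$ is continuous at $b$}.
\end{align}
If $\alpha_n\to\infty$ and $b<\infty$, bounding $\Phi'_{\alpha_n}$ by difference quotients places all limit points between $2\Phi'(b-)$ and $2\Phi'(b+)=u(b)^2$. The case $b=\infty$ follows from the monotonicity of $\Phi_\alpha'$ and from $m_\alpha\le1$. Along a subsequence with bounded $\alpha_n$, we have $b=0$ and \eqref{eq:mbounds} applies. This proves \eqref{eq:limit}.

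\emph{Bound on $K_\all$.} Take any orders $\alpha_n$ and any $x_n\to\infty$, and pass to a subsequence with $\alpha_n/x_n\to b\in[0,\infty]$. The function $u$ has at most countably many discontinuities, and none at $0$ or $\infty$. By \eqref{eq:limit} and dominated convergence,
\begin{align*}
\limsup_n\frac{m_{\alpha_n}(x_n)}{\int_0^1s\,m_{\alpha_n}(x_n/s)\,ds}\le\frac{u(b)^2}{\int_0^1s\,u(sb)^2\,ds}\le2\kappa(q).
\end{align*}
For $b\in\{0,\infty\}$ the middle expression equals $2$, so the last step remains valid.

\emph{Bound on $\Gamma_\all$.} Let $b\in(0,\infty)$ be a continuity point of $u$, and take $\alpha(w)=\lceil bw\rceil+1$. Substituting $w=sx$ in \eqref{eq:Gamma} gives, for $x\ge x_0$,
\begin{align*}
\psi(x)\le\frac{\int_0^1s\,m_{\alpha(sx)}(x)\,ds}{\inf_{w\ge x_0}m_{\alpha(w)}(w)}.
\end{align*}
By \eqref{eq:limit}, the numerator tends to $\int_0^1s\,u(sb)^2ds$ as $x\to\infty$, and the denominator tends to $u(b)^2$ as $x_0\to\infty$. Since $u$ is right-continuous, the supremum in \eqref{eq:kappa} may be restricted to continuity points. Optimizing over $b$ completes the proof.\hfill$\square$

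\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

\subsection{A Tail Bound}

Let $Y$ take the values $k=0,\dots,\alpha$ with probabilities proportional to
\begin{align}\label{eq:weights}
W_k=\binom\alpha k\exp\Big(-\Lambda k+\frac{k(k-1)}{2x}\Big).
\end{align}
Suppose that $x\ge24/\tau$, that $\gamma\triangleq\Lambda-(\alpha-1)/(2x)\ge0$, and that $\Lambda$ exceeds a suitable constant depending only on $\tau$. We show that
\begin{align}\label{eq:tail}
\Pr[Y>\tau x]\le e^{-3\Lambda}+e^{-\alpha\gamma/2}.
\end{align}

For $\tau x<k\le3\alpha/4$, we have $(k-1)/(2x)\le\Lambda(k-1)/(\alpha-1)\le3\Lambda/4$. Also $\alpha\le3\Lambda x$, so $\binom\alpha k\le(e\alpha/k)^k\le(3e\Lambda/\tau)^k$. Hence $W_k\le e^{-\Lambda k/8}$ for large $\Lambda$. These indices exceed $24$ and $W_0=1$, so their total probability is at most $e^{-3\Lambda}$.

For $k>3\alpha/4$, we have $W_k/W_{\alpha-k}=e^{-\gamma(2k-\alpha)}\le e^{-\alpha\gamma/2}$. These indices thus have total probability at most $e^{-\alpha\gamma/2}$, which proves \eqref{eq:tail}.

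\subsection{The Two Sides of the Transition}

Let $L=\ln((1-q)/q)$. At noise level $x$, the variable $J$ in \eqref{eq:price} has the weights \eqref{eq:weights} with $\Lambda=L$. For $w\ge x_0$, choose $\alpha=\alpha(w)=\lceil2Lw\rceil+2$, so that
\begin{align*}
2Lw+1\le\alpha-1\le2Lw+2 .
\end{align*}
Below, $q$ is small enough in terms of $\tau$ alone.

First let $x\ge w+1$. Then $\gamma\ge(L(x-w)-1)/x\ge L(x-w)/(2x)$, and so $\alpha\gamma/2\ge L^2w(x-w)/(2x)\ge L^2/4$. For $2\le k\le\min\{\tau x,\alpha\}$,
\begin{align*}
k(k-1)W_k=(\alpha-k+2)(\alpha-k+1)\,e^{-2L+(2k-3)/x}\,W_{k-2}\le\alpha(\alpha-1)e^{2\tau-2L}W_{k-2}.
\end{align*}
Summing over these $k$ and applying \eqref{eq:tail} to the larger ones, we obtain
\begin{align}\label{eq:low}
m_\alpha(x)\le e^{2\tau-2L}+e^{-3L}+e^{-L^2/4}\le e^{3\tau}q^2.
\end{align}

Next let $x=w$. Since $(\alpha-k)(\alpha-k-1)=\alpha(\alpha-1)-2k(\alpha-1)+k(k-1)$, the variable $\alpha-J$ has the weights \eqref{eq:weights} with $\Lambda=(\alpha-1)/w-L\ge L$. For this $\Lambda$, we have $\gamma=(\alpha-1)/(2w)-L\ge1/(2w)$ and $\alpha\gamma/2\ge L/2$. By \eqref{eq:tail}, $J\ge\alpha-w$ with probability at least $1-e^{-3L}-e^{-L/2}$. Therefore
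\begin{align}\label{eq:high}
m_\alpha(w)\ge\big(1-e^{-3L}-e^{-L/2}\big)\Big(1-\frac1{2L}\Big)^2\ge e^{-\tau}.
\end{align}

Finally, split the integral in \eqref{eq:Gamma} at $w=x-1$. Bound the numerator by \eqref{eq:low} below this point and by $1$ above it, and bound the denominator by \eqref{eq:high}. This gives $\psi(x)\le e^\tau(e^{3\tau}q^2/2+1/x_0)$ for all $x\ge x_0$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:acct}}\label{app:acct}

Put $\zeta=\min_tz_t$, and fix $\tau\in(0,1)$ and $Z>a_0$. Both $\ln(1/q)$ and $\ln(1/\delta)$ equal $\ln T+\mathcal O(1)$. Assume first that $\zeta\le Z$. The following estimates are uniform in such $\zeta$.

For the upper bound, take $\alpha=\lfloor2(1-\tau)\zeta\ln T\rfloor$. In \eqref{eq:leak} with $z=\zeta$, the terms $k=0,1$ sum to at most one. The $k$-th term is at most $(\alpha q)^ke^{k(k-1)/(2\zeta)}$. This bound is log-convex in $k$, so its maximum over $2\le k\le\alpha$ is at an endpoint. Hence
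\begin{align*}
\ell_\alpha(z_t)\le\ell_\alpha(\zeta)\le\max\big\{\alpha^2q^2e^{1/\zeta},\ (\alpha qT^{1-\tau})^\alpha\big\}=o(1/T).
\end{align*}
Since $\omega_\alpha\le\ln(1/\delta)/(\alpha-1)$, we get $\varepsilon(\mathbf z)\le1/(2(1-\tau)\zeta)+o(1)$.

For the lower bound, note that $\ell_\alpha\ge0$ and that, for every order,
\begin{align*}
\omega_\alpha\ge-\frac{\ln(e\alpha\delta)}{\alpha-1}\ge-2\delta .
\end{align*}
If $\alpha\le2(1+\tau)\zeta\ln T$, the first inequality gives $\omega_\alpha\ge1/(2(1+\tau)\zeta)-o(1)$. For larger $\alpha$, the term $k=\alpha$ in \eqref{eq:leak} gives
\begin{align*}
\ell_\alpha(\zeta)\ge\frac\alpha{2\zeta}-\frac\alpha{\alpha-1}\ln\frac1q\ge(\tau-o(1))\ln T,
\end{align*}
which diverges. Letting $\tau\to0$ proves the claim for $\zeta\le Z$.

If $\zeta>Z$, comparison with the constant schedule $Z$ gives $-2\delta\le\varepsilon(\mathbf z)\le1/(2Z)+o(1)$. The error is then at most $1/(2Z)+o(1)$, and $Z$ is arbitrary.\hfill$\square$

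\end{document}
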